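# The best noise to add before PCA of high-dimensional heteroscedastic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) can become more accurate when noise is added to heteroscedastic data. Hong, Balzano and Fessler observed this for a small amount of white noise. This paper asks how much added noise can help, and which noise is best. We allow every additive perturbation that is independent of the data, whatever its size or dependence structure, and we find the exact asymptotic optimum for the recovery of the leading component. The best noise consists of mutually orthogonal vectors, of explicit lengths, added to the cleanest samples. In the original example, white noise raises the recovery from 0.137 to at most 0.174, whereas the best noise raises it to 0.557. Nevertheless, at or above the phase transition, some perturbation helps if and only if an infinitesimal amount of white noise on the cleanest samples helps. This criterion is a single explicit inequality.

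## 1. Introduction

Principal Component Analysis (PCA) estimates the dominant direction of a data set by the leading left singular vector of the data matrix. One expects the estimate to deteriorate when the data are made noisier. This expectation can fail for heteroscedastic data, i.e., for samples whose noise variances differ. This paper determines when it fails and by how much.

### 1.1. Noise that helps

Hong, Balzano and Fessler [10] computed the asymptotic recovery of PCA for such data. In their Section 3.3 they noticed that recovery sometimes increases with the smallest noise variance, and they left the explanation for future work.

Raising a variance amounts to adding white Gaussian noise to some samples, but many other kinds of noise could be added. Suppose that someone knows the model parameters and has not seen the data. They may add any matrix $W$ to the data matrix, after which ordinary PCA is run. *What is the best $W$, how much does it gain, and when is no gain possible?*

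The matrix $W$ need not be added on purpose. It could be interference or a batch effect. The answer is therefore also the sharp upper bound on the accuracy of PCA under arbitrary independent contamination.

### 1.2. Contributions of this paper

We reduce the optimization over all $d\times n$ matrices to an explicit maximization over two real variables, and we describe the optimal noise (Theorem 1). If at least $d$ samples share the smallest variance, one variable suffices and the answer is written in terms of the rational functions $A$ and $B$ of [10].

We then show that a local test is globally decisive (Theorem 2). The sign of one derivative of the recovery formula in [10] determines whether any perturbation can help. The same test determines whether any perturbation can lower the phase transition.

Finally, we find the best white noise and show that it lowers the transition by at most a sharp factor $1+\sqrt{d/n}$ (Theorem 3). Orthogonal noise can lower it by an unbounded factor.

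### 1.3. Relationship to previous works

The closest works are [10] and its sequel [11], which finds the optimal sample weights for PCA; see [3] for the corresponding information-theoretic limits. These works do not optimize over added noise. Weighting remains the better remedy when it is available, as Theorem 3 confirms.

The idea of improving a fixed, suboptimal procedure with independent noise is known as stochastic resonance. Kay [12] and Chen et al. [5] studied it for detectors, including the optimal noise law and conditions for improvement. We ask their questions for high-dimensional PCA. Li, Li and Yao [14] deliberately add a mean shift in order to identify spurious components. Ferreira and Metz [7] find a non-monotone transition line in a family of inhomogeneous Wigner models. Both works concern particular families of noise.

Our starting point is the $D$-transform method of [4], together with the change of variables $\psi$ from [10]. Deterministic equivalents for noncentered matrices with a variance profile are developed in [8]. We use the estimates of [1, 2] because they need no bound on $W$. The new steps are a reduction of the recovery to one scalar, a matrix rearrangement that optimizes this scalar, and the passage from the local test to a global bound.

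### 1.4. Organization of the paper

Section 2 gives the model and the results, and Section 3 interprets them through examples. Sections 4–6 contain the proofs. Section 7 lists some remaining questions.

## 2. Main results

### 2.1. Model for heteroscedastic data with added noise

The data matrix, real or complex, is
$$Y=U\Theta Z^*+EV^{1/2},$$
with one column for each of $n$ samples in dimension $d$. The deterministic parameters are:

- $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$, where $k$ is fixed and $\theta:=\theta_1>\theta_2\ge\dots\ge\theta_k>0$;
- the diagonal matrix $V$ of noise variances, listed in increasing order. It contains $n_\ell$ copies of $v_\ell$, where $0\le v_1<\dots<v_L$ and $v_L>0$.

The following matrices are random and independent:

- $U=(u_1,\dots,u_k)$ is uniformly distributed among $d\times k$ matrices with orthonormal columns;
- $Z$ is $n\times k$, with iid entries from a fixed law with mean zero, variance one and finite fourth moment;
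- $E$ is $d\times n$, with iid standard Gaussian entries.

We let $d\to\infty$ with $n_\ell/d\to c_\ell>0$, and we put $c=c_1+\dots+c_L$.

A *perturbation* is a $d\times n$ matrix $W$ that is deterministic, or random and independent of $(U,Z,E)$. Its *recovery* is $|\langle\hat u,u_1\rangle|^2$, where $\hat u$ is a leading unit left singular vector of $Y+W$. The randomness of $U$ only serves to keep $W$ ignorant of the answer. One may equivalently fix $U$ and apply a uniformly random rotation to the columns of $W$.

As in [10], let $\alpha$ and $\beta$ be the largest real roots of
$$A(x)=1-\sum_{\ell}\frac{c_\ell v_\ell^2}{(x-v_\ell)^2},\qquad B(x)=1-\theta^2\sum_{\ell}\frac{c_\ell}{x-v_\ell},$$
respectively. For $W=0$, the recovery tends to
$$r_0=\frac{A(\beta)_+}{\beta B'(\beta)},\tag{1}$$
where $y_+=\max(y,0)$; see [10], and [6] for the subcritical regime. The phase transition is at $\theta_0^{-2}=\sum_\ell c_\ell/(\alpha-v_\ell)$, and $A(\beta)\ge0$ exactly when $\theta\ge\theta_0$.

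### 2.2. The best asymptotic recovery

Let
$$a_\ell=\min\{c_\ell,\ (1-c_1-\dots-c_{\ell-1})_+\}.$$
About $a_\ell d$ of the $\min(n,d)$ cleanest samples have variance $v_\ell$. A *design* is a pair $(x,e)$ such that
$$x\ge\beta,\qquad e_1\ge\dots\ge e_L\ge0,\qquad \sum_\ell a_\ell e_\ell=\frac{B(x)}{\theta^2}.\tag{2}$$
Given a design, put $\xi_\ell=1+(x-v_\ell)e_\ell$ and
$$\begin{aligned}
K&=1+\sum_\ell a_\ell(\xi_\ell-1), & F&=K-\sum_\ell a_\ell v_\ell e_\ell\xi_\ell,\\
Q&=1+\sum_\ell a_\ell(\xi_\ell^2-1), & S&=1-A(x)+\sum_\ell\frac{a_\ell v_\ell^2(\xi_\ell^2-1)}{(x-v_\ell)^2}.
\end{aligned}\tag{3}$$
Then define
$$\Delta=\Big(\frac{F_+^2}{Q}-S\Big)_+,\qquad R(x,e)=\frac{x\Delta}{2x+\theta^2(1-c-\Delta)},\qquad r_\star=\sup_{(x,e)}R(x,e).\tag{4}$$
Since $F\le K\le\sqrt Q$, we have $\Delta\le1$. Since $\beta\ge c\theta^2$, the denominator in (4) is at least $x$.

**Theorem 1 (Optimal added noise).**

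(a) *For every sequence of perturbations and every $\delta>0$, the probability that the recovery exceeds $r_\star+\delta$ tends to zero.*

(b) *Let $(x,e)$ be a design with $R(x,e)>0$. Add mutually orthogonal deterministic vectors to the first $\min(n,d)$ samples, using squared length $d\omega_\ell$ for a sample of variance $v_\ell$, where*
$$\omega_\ell=K(x-v_\ell)(1-1/\xi_\ell).\tag{5}$$
*Leave the other samples unchanged. Then the recovery tends to $R(x,e)$ in probability.*

(c) *The supremum in (4) can be restricted to designs of the form*
$$e_\ell=\Big\{\frac{\kappa}{(v_\ell+t)^2}-\frac1{x-v_\ell}\Big\}_+,\qquad t>0,\quad\kappa\ge0.\tag{6}$$

*In particular, $\sup_W\mathrm E|\langle\hat u,u_1\rangle|^2\to r_\star$.*

The proof is in Section 4. For $x>\beta$, the constraint (2) determines $\kappa$, so $r_\star$ is a supremum over $x$ and $t$ alone.

Expanding $v_\ell^2=\{x-(x-v_\ell)\}^2$ gives
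$$2x+\theta^2\{1-c-A(x)\}=x\{xB'(x)+2B(x)\}.\tag{7}$$
Hence the trivial design has value $R(\beta,0)=r_0$.

### 2.3. Many clean samples as a special case

**Corollary 1.** *If $c_1\ge1$, then*
$$r_\star=\sup_{x\ge\beta}\ \frac{\Big\{A(x)-\dfrac{2xv_1B(x)}{\theta^2(x-v_1)}\Big\}_+}{x\Big\{B'(x)+\dfrac{2B(x)}{x-v_1}\Big\}}.\tag{8}$$
*The noise corresponding to $x$ is an orthogonal basis added to $d$ of the cleanest samples, with $\omega_1=(x-v_1)^2B(x)/\theta^2$.*

*Proof.* Here $a_1=1$, $e_1=B(x)/\theta^2$, $K=\xi_1$, $Q=\xi_1^2$ and $F=\xi_1(1-v_1e_1)$. If $v_1e_1\le1$, then
$$F_+^2/Q-S=A(x)-2xv_1e_1/(x-v_1).$$
If $v_1e_1>1$, both sides are negative. Now apply (4), (5) and (7). ∎

The next bound holds for all values of the parameters and does not involve the noisier samples.

**Corollary 2.** *We have $r_\star\ge\frac12\min(c_1,1)-v_1/\theta^2$.*

*Proof.* Let $e_1\ge\dots\ge e_L\ge0$ satisfy $\sum a_\ell e_\ell=\theta^{-2}$. Then $(x,B(x)e)$ is a design, and $\xi_\ell/x\to e_\ell$ as $x\to\infty$. Its value therefore tends to
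$$\frac12\Bigg[\frac{\{\sum a_\ell e_\ell(1-v_\ell e_\ell)\}_+^2}{\sum a_\ell e_\ell^2}-\sum a_\ell v_\ell^2e_\ell^2\Bigg]_+.\tag{9}$$
Take $e_1=1/(a_1\theta^2)$ and $e_2=\dots=e_L=0$. ∎

### 2.4. When added noise helps

The best perturbation can be much larger than the data, so a derivative at $W=0$ might be expected to say little about it. In fact one derivative decides whether there is any gain.

**Theorem 2 (The local test is global).** *Suppose that $\theta\ge\theta_0$. Put $\tau=\theta^2r_0$, $m_\ell=1/(\beta-v_\ell)$ and $q_\ell=v_\ell(v_\ell+\tau)$. The following are equivalent:*

(i) $r_\star>r_0$;

(ii) $\dfrac{\partial}{\partial v_1}\dfrac{A(\beta)}{\beta B'(\beta)}>0$;

(iii) $G:=\dfrac{\sum_\ell c_\ell q_\ell m_\ell^3}{\sum_\ell c_\ell m_\ell^2}-q_1m_1>v_1+\dfrac\tau2$.

*Moreover, $r_\star>0$ for some $\theta<\theta_0$ if and only if these conditions hold at $\theta=\theta_0$.*

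The proof is in Section 5. Homoscedastic data have $G=0$, so no perturbation helps them.

### 2.5. Comparison with white noise and with weighting

A *white perturbation* adds independent isotropic Gaussian noise to the samples, in such a way that the result again follows the model of Section 2.1. It may treat samples of equal variance differently.

**Theorem 3.**

(a) *Every white perturbation is matched or beaten by one that replaces each $v_\ell$ with $\max(v_\ell,\bar v)$, for some level $\bar v$.*

(b) *A white perturbation divides $\theta_0^2$ by at most $1+c^{-1/2}$. This constant is sharp for every $c$.*

(c) *If $L\ge2$, $v_1>0$ and $r_\star>0$, then $r_\star<r_{\rm w}$, where $r_{\rm w}\in(0,1)$ solves*
$$\theta^4(1-r)\sum_\ell\frac{c_\ell}{v_\ell(v_\ell+\theta^2r)}=1.$$

The proof is in Section 6. The number $r_{\rm w}$ is the recovery of optimally weighted PCA [11].

By Corollary 2, orthogonal noise gives positive recovery whenever $\theta^2>2v_1/\min(c_1,1)$. Since $\theta_0\to\infty$ as $v_L\to\infty$, no bound like (b) holds for general perturbations.

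## 3. Impact of added noise

The effect observed in [10] can be understood by rewriting (1), for $\theta\ge\theta_0$, as
$$r_0=\frac{1-\sum c_\ell v_\ell^2m_\ell^2}{1+\theta^2\sum c_\ell v_\ell m_\ell^2},\qquad \sum c_\ell m_\ell=\frac1{\theta^2}.\tag{10}$$
The numbers $m_\ell$ act as weights with a fixed total, and weight is most costly on noisy samples. However, $m_\ell=1/(\beta-v_\ell)$ increases with $v_\ell$, so PCA gives the noisiest samples the most weight. Adding noise to clean samples draws weight toward them, at the price of degrading them. The two sides of condition (iii) are this gain and this price.

Orthogonal noise moves weight more cheaply. In Corollary 1, $WW^*$ is a multiple of the identity. The perturbation therefore affects the eigenvectors of $(Y+W)(Y+W)^*$ only through $YW^*+WY^*$, which involves only clean samples.

The table evaluates the formulas for $c=10$ and $\theta=1$. The first three rows are points of Figure 3 in [10]. The last two are Settings 2 and 3 from Section 2.6 of that paper.

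| $(c_1,c_2)$ | $(v_1,v_2)$ | No added noise | Best white noise | Best noise | Best weights |
|---|---|---|---|---|---|
| (7, 3) | (0, 4) | 0.137 | 0.174 | 0.557 | 1 |
| (7, 3) | (0.5, 4) | 0.168 | 0.174 | 0.249 | 0.901 |
| (7, 3) | (1, 4) | 0.172 | 0.172 | 0.172 | 0.758 |
| (0.1, 9.9) | (0.01, 1.01) | 0.817 | 0.817 | 0.817 | 0.936 |
| (9.9, 0.1) | (0.01, 99.01) | 0 | 0 | 0.492 | 0.999 |

In the first row, the optimum is near $x=28$, where $\omega_1=490$. Recovery is quadrupled by giving one tenth of the samples added noise whose power is over a hundred times the largest existing variance. In the last row, gross errors destroy the leading component and no white perturbation restores it, but orthogonal noise does.

## 4. Proof of Theorem 1

By conditioning on $W$, it suffices to treat arbitrary deterministic sequences of perturbations. Section 4.1 expresses the recovery through a deterministic equation, and Section 4.2 simplifies the expression. Sections 4.3 and 4.4 prove (a) and (c). Section 4.5 proves (b).

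Throughout, $\operatorname{tr}=d^{-1}\operatorname{Tr}$ for matrices of any size, and $\bar W=W/\sqrt d$.

### 4.1. Obtain a deterministic expression

The dilation of a matrix $T$ is $\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$. Let $\mathcal W$, $\mathcal X$ and $\mathcal Y$ be the dilations of $\bar W$, $(EV^{1/2}+W)/\sqrt d$ and $(Y+W)/\sqrt d$. For complex data, the covariance map of $\mathcal X$ is
$$\Sigma(M)=\mathrm E\{(\mathcal X-\mathcal W)M(\mathcal X-\mathcal W)\}=\operatorname{diag}\{\operatorname{tr}(VM_{22})I_d,\ \operatorname{tr}(M_{11})V\}.$$

A Hermitian Gaussian matrix has a deterministic free model [1]. Let $b=b_d$ be the upper edge of its spectrum and $M(z)$ its matrix-valued Stieltjes transform. Since we work with a dilation, $M(z)=\int(z-y)^{-1}d\mu(y)$ for a positive semidefinite measure $\mu$ on $[-b,b]$ of total mass $I$. We use four known facts, in which $\mathrm{Cov}$ is the covariance matrix of the entries of $\mathcal X$.

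**Fact 1** [9]. For $\operatorname{Im}z>0$, $M(z)$ is the only solution with negative definite imaginary part of
$$M^{-1}=zI-\mathcal W-\Sigma(M).\tag{11}$$

**Fact 2** ([13]; [2, Eq. (1.6)]). We have $b=\inf_{T\succ0}\lambda_{\max}\{T^{-1}+\mathcal W+\Sigma(T)\}$.

**Fact 3** [1, Theorem 2.8]. For $\operatorname{Im}z>0$,
$$\|\mathrm E(z-\mathcal X)^{-1}-M(z)\|\le\|\mathrm{Cov}\|\,\|\Sigma(I)\|\,(\operatorname{Im}z)^{-5}.$$

**Fact 4** [2, Corollary 2.3]. For a universal $C_0$ and all $y\ge0$, with probability at least $1-\exp(-y^2)$,
$$|\lambda_{\max}(\mathcal X)-b|\le C_0\big\{(\|\mathrm{Cov}\|\,\|\Sigma(I)\|)^{1/4}\log^{3/4}(d+n)+\|\mathrm{Cov}\|^{1/2}y\big\}.$$

Here $\|\mathrm{Cov}\|=O(1/d)$ and $\|\Sigma\|=O(1)$, so both errors vanish uniformly in $W$.

For real data, the covariance map $\Sigma_{\mathbb R}$ has additional off-diagonal blocks, with $\|\Sigma_{\mathbb R}(T)-\Sigma(T)\|\le v_L\|T\|/d$. In Fact 2, replace $T$ by $(T^{-1}+d^{-1/2}I)^{-1}$, which is $\preceq T$ and has norm at most $d^{1/2}$. This shows that the two edges differ by $O(d^{-1/2})$. Also,
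$$M_{\mathbb R}-M=M_{\mathbb R}\{\Sigma_{\mathbb R}(M_{\mathbb R})-\Sigma(M)\}M$$
gives $\|M_{\mathbb R}-M\|=O(1/d)$ for each fixed $\operatorname{Im}z$ that is large enough. We need Fact 3 only for such $z$. We may therefore use the same $M$ and $b$ in both cases.

For $\rho>b$, define
$$\gamma_d=\operatorname{tr}M_{11}(\rho),\qquad\tilde\gamma_d=\operatorname{tr}M_{22}(\rho),\qquad D_d=\gamma_d\tilde\gamma_d,\qquad r_d(\rho)=-\frac{2\gamma_dD_d}{D_d'}.$$
Using (11) to compare the traces of the first block of $M^{-1}M$ and the second block of $MM^{-1}$ yields
$$\tilde\gamma_d-\gamma_d=(n/d-1)/\rho.\tag{12}$$

**Lemma 1.**

(a) *If $\liminf(\rho_d-b_d)>0$ and $D_d(\rho_d)\to\theta^{-2}$, then $|\langle\hat u,u_1\rangle|^2-r_d(\rho_d)\to0$ in probability.*

(b) *Let $\bar r\ge0$. Suppose that $\limsup r_{d_j}(\rho_j)\le\bar r$ whenever $d_j\to\infty$, $\rho_j>b_{d_j}$ and $D_{d_j}(\rho_j)\to\theta^{-2}$. Then, for every $\delta>0$, the probability that the recovery exceeds $\bar r+\delta$ tends to zero.*

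*Proof.* It is enough to prove each claim along a further subsequence of any given subsequence. By Helly's theorem, we may assume that $b_d$ converges in $[0,\infty]$ and that
$$\gamma_d(b_d+\zeta)\to\gamma(\zeta),\qquad\tilde\gamma_d(b_d+\zeta)\to\tilde\gamma(\zeta)$$
locally uniformly off $(-\infty,0]$. The limits are Stieltjes transforms of finite measures on $(-\infty,0]$. Either both vanish identically or neither does: no mass escapes if $b_d$ is bounded, and otherwise $\gamma=\tilde\gamma$ by (12). Put $D=\gamma\tilde\gamma$. Unless it vanishes, $D$ is convex on $(0,\infty)$ and decreases to zero, with $D'<0$.

Write $\mathcal Y=\mathcal X+P\Theta_2P^*$, where $P=\operatorname{diag}(U,Z/\sqrt d)$ and $\Theta_2$ is the dilation of $\Theta$. For large $\operatorname{Im}\zeta$,
$$\Gamma_d(\zeta):=P^*(b_d+\zeta-\mathcal X)^{-1}P\to\operatorname{diag}\{\gamma(\zeta)I_k,\tilde\gamma(\zeta)I_k\}\tag{13}$$
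in probability. Indeed, given $\mathcal X$, each entry has variance $O(1/d)$, and its mean is zero or the normalized trace of a resolvent block. These traces concentrate by the Gaussian Poincaré inequality, and Fact 3 identifies their means.

Fact 4 gives $\lambda_{\max}(\mathcal X)-b_d\to0$. Testing $\mathcal Y$ on a top eigenvector of $\mathcal X$, which is independent of $U$, gives
$$\hat\zeta:=\lambda_{\max}(\mathcal Y)-b_d\ge-o_P(1).$$
Pass to a subsequence along which these statements and $\|P\|=O(1)$ hold almost surely, with (13) holding on a countable set that has an accumulation point. Vitali's theorem then extends (13) to all $\zeta\notin(-\infty,0]$.

This has two consequences. First, by Sylvester's law of inertia, for $\zeta>0$ the number of eigenvalues of $\mathcal Y$ above $b_d+\zeta$ eventually equals the number of eigenvalues of $\Gamma_d(\zeta)\Theta_2$ above one. The eigenvalues of $\Gamma_d(\zeta)\Theta_2$ tend to $\pm\theta_j\sqrt{D(\zeta)}$.

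Second, let $\nu_d$ be the spectral measure of $\mathcal Y-b_d$ at the vector $(u_1,0)$. By the Woodbury identity, $\nu_d$ converges vaguely to the measure $\nu$ with Stieltjes transform
$$g=\gamma/(1-\theta^2D).$$
The recovery is at most $2\nu_d(\{\hat\zeta\})$, with equality if the top eigenvalue is simple.

*Case 1: $\theta^2D(0^+)>1$.* There is a unique $\zeta_0>0$ with $\theta^2D(\zeta_0)=1$. Since $\theta_1>\theta_2$, the count shows that $\hat\zeta\to\zeta_0$ and that the top eigenvalue is simple and stays separated from the others. The recovery therefore tends to
$$2\nu(\{\zeta_0\})=-\frac{2\gamma(\zeta_0)}{\theta^2D'(\zeta_0)}=\lim r_d(b_d+\zeta_0)>0.$$
This proves (b) in this case. It also proves (a). There, the bound $D_d(\rho)\le(n/d)(\rho-b_d)^{-2}$ keeps $\rho_d-b_d$ bounded, so Case 1 applies and $\rho_d-b_d\to\zeta_0$.

*Case 2: $\theta^2D(0^+)\le1$.* Now $\hat\zeta\to0$, so the upper limit of the recovery is at most
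$$2\nu(\{0\})=2\lim_{\zeta\downarrow0}\zeta g(\zeta).$$
This is zero if $\gamma\equiv0$. Otherwise $\tilde\gamma(0^+)>0$, so $\gamma(0^+)<\infty$, and the limit is again zero unless $\theta^2D(0^+)=1$. In that case, convexity gives $1-\theta^2D(\zeta)\ge-\theta^2\zeta D'(\zeta)$. Hence
$$2\zeta g(\zeta)\le\frac{\lim_d r_d(b_d+\zeta)}{\theta^2D(\zeta)}.$$
As $\zeta\downarrow0$, a diagonal argument and the hypothesis of (b) bound the upper limit of the right side by $\bar r$. ∎

### 4.2. Change variables

In this subsection and the next, $d$ is fixed, and $c$, $a_\ell$, $A$ and $B$ are computed with $c_\ell=n_\ell/d$. We write $\gamma$ for $\gamma_d$.

For $\rho>b$, the matrix $M(\rho)$ is positive definite and solves (11). Put
$$x=\rho/\gamma,\qquad K=\gamma\{\rho-\operatorname{tr}(VM_{22})\}.$$
The variable $x$ corresponds to $\psi$ in [10]. Equation (11) becomes
$$M^{-1}=\begin{pmatrix}(K/\gamma)I&-\bar W\\-\bar W^*&\gamma(x-V)\end{pmatrix}.\tag{14}$$
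For $\gamma>0$, this matrix is positive definite exactly when $K>0$, $x>v_L$ and $C=K^{-1/2}\bar W(x-V)^{-1/2}$ has norm less than one. Define
$$\Xi=(I-C^*C)^{-1},\qquad H=V(x-V)^{-1},\qquad N=\operatorname{tr}\{(I+H)\Xi\}.$$
Then $\Xi-I$ is positive semidefinite, with rank at most $\min(n,d)$. Block inversion gives
$$M_{11}=\frac\gamma K(I-CC^*)^{-1},\qquad M_{22}=\frac1\gamma(x-V)^{-1/2}\Xi(x-V)^{-1/2}.$$
Thus (14), with $\gamma=\rho/x$, defines a solution of (11) exactly when
$$K=1+\operatorname{tr}(\Xi-I),\qquad\rho^2=x(1-c+N).\tag{15}$$
In that case $D_d=N/x$. Extend the definitions (3) by
$$Q=1-c+\operatorname{tr}\Xi^2,\qquad F=1-c+N-\operatorname{tr}(H\Xi^2),\qquad S=\operatorname{tr}(H\Xi H\Xi),\tag{16}$$
and write $\Delta=F^2/Q-S$. Note that $Q\ge1$ and
$$Q-F=\operatorname{tr}\{(I+H)(\Xi^2-\Xi)\}\ge0.\tag{17}$$

Suppose that $\Xi$ is diagonal, with entry $\xi_\ell$ for each of the first $\min(n,d)$ samples that has variance $v_\ell$, and entry one elsewhere. Then (15) and (16) reproduce (3), and $N/x=\theta^{-2}$ is the constraint in (2).

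We now differentiate (15) for general $W$. Since $\gamma$ decreases, $dx/d\rho>0$, so we may use $x$ as the variable. Let a dot denote $x\,d/dx$, and put $\lambda=1+\dot K/K$. The matrix
$$T=\Big(I-\frac Vx-\frac{\bar W^*\bar W}{xK}\Big)^{-1}=(I+H)^{1/2}\Xi(I+H)^{1/2}$$
satisfies
$$\dot T=-(I+H)^{1/2}\{\Xi H\Xi+\lambda(\Xi^2-\Xi)\}(I+H)^{1/2}.$$
Differentiating $K=1-c+\operatorname{tr}\{(I-V/x)T\}$ gives
$$(\lambda-1)K=(F-K)-\lambda(Q-K),$$
so $\lambda=F/Q$. Differentiating $N=\operatorname{tr}T$ then gives
$$\dot N=-\operatorname{tr}(H\Xi^2)-S-\lambda(Q-F)=\Delta-(1-c+N).$$
Consequently,
$$\frac{d\rho^2}{dx}=\Delta,\qquad\frac{\dot D_d}{D_d}=-\frac{2N+1-c-\Delta}{N}.\tag{18}$$
Since $2\gamma\dot\rho=d\rho^2/dx$, we obtain
$$r_d(\rho)=\frac{N\Delta}{2N+1-c-\Delta}.\tag{19}$$

Both $x$ and $xK=\rho\{\rho-\operatorname{tr}(VM_{22})\}$ have positive derivatives in $\rho$. Together with (17) and (18), this shows that
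$$\Delta>0,\qquad0<\lambda\le1.\tag{20}$$

### 4.3. Rearrange the perturbation

Fix $\rho>b$ and the resulting $x$, $N$ and $\lambda$. Since $N\ge c$, expression (19) increases with $\Delta$ on $[0,1]$. We will replace $\Xi$ by the diagonal matrix of a design, keeping $x$ and $N$ fixed and not decreasing $\Delta$.

For every $\Xi\succeq I$ with the given value of $N$, the definitions (16) give
$$\begin{aligned}\frac{F_+^2}Q-S&\ge2\lambda F-\lambda^2Q-S\\&=2\lambda(1-c+N)-\lambda^2(1-c)-\operatorname{tr}(\Lambda\Xi\Lambda\Xi),\end{aligned}\tag{21}$$
where $\Lambda=\lambda I+H$. Equality holds for the original $\Xi$, because $\lambda=F/Q>0$. It therefore suffices to avoid increasing the last trace.

Put $\Omega=\Lambda^{1/2}(\Xi-I)\Lambda^{1/2}$ and $J=(I+H)\Lambda^{-1}$. Then
$$\operatorname{tr}(\Lambda\Xi\Lambda\Xi)=\operatorname{tr}\Lambda^2+2\operatorname{tr}(\Lambda\Omega)+\operatorname{tr}\Omega^2,\qquad N=\operatorname{tr}(I+H)+\operatorname{tr}(J\Omega).$$
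The diagonal entries of $\Lambda$ are nondecreasing. Those of $J$ are nonincreasing, because $\lambda\le1$.

Replace $\Omega$ by the diagonal matrix of its eigenvalues in decreasing order. This preserves $\operatorname{tr}\Omega^2$. By von Neumann's trace inequality, it does not increase $\operatorname{tr}(\Lambda\Omega)$ and does not decrease $\operatorname{tr}(J\Omega)$. Multiplying by a factor in $(0,1]$ restores $N$ and cannot increase the objective. By the rank bound, the resulting matrix is supported on the first $\min(n,d)$ samples.

Now minimize the objective over all nonnegative diagonal $\Omega$ with this support and the given $N$. This is a strictly convex quadratic program. Its solution is $\Omega_{ii}=(\kappa_0J_{ii}-\Lambda_{ii})_+$ on the support, for some $\kappa_0\ge0$. Equivalently, $\Xi_{ii}=1+(x-v_\ell)e_\ell$ for such a sample of variance $v_\ell$, where
$$e_\ell=\Big[\frac{\kappa_0x}{\{\lambda x+(1-\lambda)v_\ell\}^2}-\frac1{x-v_\ell}\Big]_+.\tag{22}$$
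These numbers are nonincreasing in $\ell$. Thus $(x,e)$ is a design for the proportions $n_\ell/d$ and the amplitude $D_d(\rho)^{-1/2}$. With these parameters,
$$r_d(\rho)\le R(x,e).\tag{23}$$

The same quadratic program, written with weights $a_\ell$, proves part (c). If a design has $R>0$ and $x>\beta$, then $\lambda=F/Q\in(0,1)$ by (17). Inequality (21) shows that (22) is at least as good, and (22) is (6) with $t=\lambda x/(1-\lambda)$. For $x=\beta$, take $\kappa=0$.

### 4.4. Pass to the limit

Consider a sequence of designs for proportions and amplitudes that converge to $c_1,\dots,c_L$ and $\theta$. Since $0\le e_\ell\le e_1\le1/(a_1\theta^2)$, we may assume that $e$ converges and that $x$ converges in $[\beta,\infty]$.

If the limit of $x$ is finite, the limiting pair is a design and the values $R$ converge to its value. If the limit is infinite, the limiting $e$ satisfies $\sum a_\ell e_\ell=\theta^{-2}$ and the values converge to (9). That number is a limit of values of designs for the limiting parameters.

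In both cases the limit is at most $r_\star$. By (23), Lemma 1(b) applies with $\bar r=r_\star$. This proves part (a).

### 4.5. Realize a design

Let $(x_0,e)$ be a design with positive value, and let $W$ be as in part (b). Treat $x$ and $K$ as free variables. Then $\Xi$ is diagonal, with entries
$$\Big\{1-\frac{\omega_\ell}{K(x-v_\ell)}\Big\}^{-1}$$
on the first $\min(n,d)$ samples and ones elsewhere. The equations (15) depend on $d$ only through the proportions $c_\ell$ and $a_\ell$. At the limiting proportions, (5) shows that they are solved by $x_0$, the value of $K$ in (3), and
$$\rho_0=\{x_0(1-c+x_0/\theta^2)\}^{1/2}.$$

The derivative of $K-\operatorname{tr}(\Xi-I)$ in $K$ is $Q/K>0$. The computation of $d\rho^2/dx$ in (18) used only (15), so this derivative is $\Delta>0$ at our solution. By the implicit function theorem, for all large $d$, (15) has an analytic solution $(x,K)$ on a fixed disc around $\rho_0$. It is real for real $\rho$ and converges as $d\to\infty$ to the solution for the limiting proportions.

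Shrink the disc so that $K>0$, $x>v_L$, $\|C\|<1$, $F>0$ and $\Delta>0$ on its real diameter. On that diameter, (14) defines a positive definite solution $\tilde M(\rho)$ of (11). Fact 2, with $T=\tilde M(\rho)$, gives $b_d\le\rho$ at every such point. Hence $\liminf(\rho_0-b_d)>0$.

It remains to check that $\tilde M=M$. We have $0<\lambda\le1$ and $\Delta\le\lambda F\le\lambda(1-c+N)$, so
$$0<\frac{\dot\rho}\rho=\frac{\Delta}{2(1-c+N)}\le\frac\lambda2.$$
Thus $\gamma=\rho/x$ has a negative derivative in $\rho$, while $K/\gamma=xK/\rho$ has a positive one. The lower right block of (14) is $\rho I-\gamma V$, so $d\tilde M^{-1}/d\rho\succ0$.

It follows that $\operatorname{Im}\tilde M(\rho+i\eta)\prec0$ for small $\eta>0$. By analytic continuation, $\tilde M$ solves (11) there, and Fact 1 gives $\tilde M=M$. Therefore $D_d(\rho_0)\to\theta^{-2}$ and $r_d(\rho_0)\to R(x_0,e)$. Lemma 1(a) proves part (b). ∎

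## 5. Proof of Theorem 2

We use two kinds of averages. First, regard the samples as a measure space of total mass $c$. Those with variance $v=v_\ell$ consist of a part of mass $a_\ell$ on which $e=e_\ell$, and a part of mass $c_\ell-a_\ell$ on which $e=0$. Write $\int$ for integration over this space, and put
$$m=\frac1{\beta-v},\qquad\tilde m=\frac1{x-v}+e,\qquad\bar e=\int e.$$
By (2), $\int\tilde m=\int m=\theta^{-2}$.

Second, write $\langle\cdot\rangle$ for the probability average with weights $a_1,\dots,a_L$, the remaining weight being placed on a point with $e=0$ and $\xi=1$. Then
$$F=\langle\xi\rangle-\langle ve\xi\rangle,\qquad Q=\langle\xi^2\rangle,\qquad S=\int v^2\tilde m^2,\qquad\bar e=\langle e\rangle.$$

**Lemma 2.** *If a design has value $R>0$ and $0\le r\le R$, then*
$$\Big\{r+\int v(v+\theta^2r)\tilde m^2\Big\}^{1/2}\le1-\Big(v_1+\frac{\theta^2r}2\Big)\bar e,\tag{24}$$
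*with strict inequality if $r<R$.*

*Proof.* With $N=x/\theta^2$, the identities (16) and (17) give
$$1-c+N-F+S=x\int v\tilde m^2,\qquad Q-F=x\langle e\xi\rangle.$$
Hence
$$2N+1-c-\Delta=N+x\int v\tilde m^2+\frac FQ\,x\langle e\xi\rangle.$$
Substituting this in $R(2N+1-c-\Delta)=N\Delta$ yields
$$R+\int v(v+\theta^2R)\tilde m^2=\frac{F\,(F-\theta^2R\langle e\xi\rangle)}Q.$$
Both factors in the numerator are positive. Replacing $R$ by a smaller $r$ strictly decreases the left side and does not decrease the right side. By the arithmetic–geometric mean inequality and $Q\ge\langle\xi\rangle^2$, the square root of the new right side is at most
$$\frac{F-\theta^2r\langle e\xi\rangle/2}{\langle\xi\rangle}\le1-\Big(v_1+\frac{\theta^2r}2\Big)\frac{\langle e\xi\rangle}{\langle\xi\rangle}.$$
The sequences $e$ and $\xi$ are both nonincreasing, so Chebyshev's sum inequality gives $\langle e\xi\rangle\ge\bar e\langle\xi\rangle$. ∎

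**(i) implies (iii).** Take a design with $R>r_0$, and let $q=v(v+\tau)$. Equation (10) says that
$$r_0+\int qm^2=1.\tag{25}$$
Write $\tilde m=m+e-f$, where $f=m-1/(x-v)\ge0$ and $\int f=\bar e$. By the Cauchy–Schwarz inequality and (25),
$$\Big(r_0+\int q\tilde m^2\Big)^{1/2}\ge r_0+\int qm\tilde m=1+\int qme-\int qmf.\tag{26}$$
The function $qm$ increases with $v$, so $\int qme\ge q_1m_1\bar e$. On the other hand,
$$\frac f{m^2}=\frac{(x-\beta)(\beta-v)}{x-v}$$
is nonincreasing in $v$. Chebyshev's inequality for the measure with density $m^2$ therefore gives
$$\int qmf\le\bar e\,\frac{\int qm^3}{\int m^2}.$$
The right side of (26) is thus at least $1-G\bar e$. Lemma 2 with $r=r_0$ now yields
$$1-G\bar e<1-(v_1+\tau/2)\bar e,$$
which implies (iii).

**(ii) and (iii) are equivalent.** The function $r=A(\beta)/\{\beta B'(\beta)\}$ satisfies $r+\int v(v+\theta^2r)m^2=1$, whatever its sign. Differentiating $\int m=\theta^{-2}$ gives $\partial\beta/\partial v_1=c_1m_1^2/\int m^2$. Differentiating the equation for $r$ then gives
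$$\Big(1+\theta^2\int vm^2\Big)\frac{\partial r}{\partial v_1}=2c_1m_1^2\Big(G-v_1-\frac\tau2\Big).$$

**(ii) implies (i).** Add a little white noise to the samples of variance $v_1$. By (1), the limiting recovery then exceeds $r_0$. By Theorem 1(a), it is at most $r_\star$.

**The phase transition.** If (ii) holds at $\theta_0$, a little white noise makes $A(\beta)$ positive at $\theta_0$, and hence at some smaller amplitude.

Conversely, suppose that $r_\star>0$ at some $\theta<\theta_0$. Since $r_\star$ does not depend on $k$, take $k=1$, and use the perturbation of Section 4.5. It falls under Case 1 in the proof of Lemma 1. The function $D$ there does not depend on the amplitude of the data, so the same perturbation falls under Case 1 at amplitude $\theta_0$. Its recovery then has a positive subsequential limit. Theorem 1(a) gives $r_\star>0=r_0$ at $\theta_0$, which is (i). ∎

## 6. Proof of Theorem 3

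We keep the integral notation of Section 5, subdividing the space of samples when necessary.

**(a)** Suppose that a white perturbation produces variances $\tilde v\ge v$ and positive recovery. Let $x$ be the largest root of the new function $B$, and put $\tilde m=1/(x-\tilde v)$. By (1) and (7), for fixed $x$ the recovery is an increasing function of
$$1-\int(x\tilde m-1)^2=1-c+\frac{2x}{\theta^2}-x^2\int\tilde m^2.$$
Under the constraints $\tilde m\ge1/(x-v)$ and $\int\tilde m=\theta^{-2}$, the integral $\int\tilde m^2$ is minimized by $\tilde m=\max\{1/(x-v),\kappa\}$ for some $\kappa>0$. This corresponds to the variances $\max(v,x-1/\kappa)$, which have the same root $x$.

**(b)** We have
$$\theta_0^{-2}=\frac1\alpha\Big(c+\int\frac v{\alpha-v}\Big).$$
The last integral lies in $[0,\sqrt c]$, by $A(\alpha)=0$ and the Cauchy–Schwarz inequality. Thus
$$\frac{\alpha}{c+\sqrt c}\le\theta_0^2\le\frac\alpha c.$$
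Raising variances cannot decrease $\alpha$, and the bound follows.

For sharpness, take $v_1=0$ and $v_2=1$, and let $c_2\to0$ with $c$ fixed. Then $\alpha=1+\sqrt{c_2}$ and $\theta_0^{-2}\to c$. Now raise $v_1$ to $1/(1+\sqrt c)$. The limit of the new $A(x)$ is positive for each $x>1$, so the new $\alpha$ also tends to one. The new value of $\theta_0^{-2}$ is at least $c_1/(\alpha-v_1)$, which tends to $c+\sqrt c$.

**(c)** Define the continuous, strictly increasing function
$$\Phi(r)=r+\theta^{-4}\Big/\int\frac1{v(v+\theta^2r)}.$$
The equation for $r_{\rm w}$ is $\Phi(r)=1$, and $\Phi(1)>1$. It suffices to prove that $\Phi(r_\star)<1$.

For a design with value $R>0$, the Cauchy–Schwarz inequality and Lemma 2 give
$$\Phi(R)\le R+\int v(v+\theta^2R)\tilde m^2\le(1-v_1\bar e)^2,$$
where $0\le v_1\bar e\le1$. Choose designs along which $R\to r_\star$ and $\bar e$ converges. If the limit of $\bar e$ is positive, the claim follows.

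Otherwise $x\to\beta$ and $\tilde m\to m$. The function $m$ strictly increases with $v$, whereas $1/\{v(v+\theta^2r_\star)\}$ strictly decreases. Since $L\ge2$, they are not proportional, so the first inequality is strict in the limit. ∎

## 7. Discussion and extensions

Unweighted PCA implicitly favors its noisiest samples, and added noise can partly correct this. Theorem 1 gives the exact extent of the correction, and Theorem 2 identifies the data for which a correction is possible. In particular, wherever recovery is positive in Figure 3 of [10], its derivative in the smaller variance decides the matter for every independent perturbation.

Our results concern the leading component. For later components, a perturbation can insert its own outlying singular values ahead of the signal, and the upper bound would require solutions of (11) that are not positive definite. We also assumed Gaussian noise in the original data and finitely many variance levels. Relaxing these assumptions, or imposing an energy budget on $W$, are natural next steps. A further question is whether the local test remains decisive when the noise variance changes within samples as well as across them.
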